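\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{Prop}{Proposition}[section]
\newcommand{\cqfd}{\hfill $\square$}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathcal S^{k-1}}
\newcommand{\n}{^{(n)}}
\newcommand{\E}{{\rm E}}
\newcommand{\Prb}{{\rm P}}
\newcommand{\im}{{\rm i}}
\newcommand{\Xb}{\mathbf X}
\newcommand{\Yb}{\mathbf Y}
\newcommand{\Zb}{\mathbf Z}
\newcommand{\Vb}{\mathbf V}
\newcommand{\Nb}{\mathbf N}
\newcommand{\Bb}{\mathbf B}
\newcommand{\Ib}{\mathbf I}
\newcommand{\ab}{\mathbf a}
\newcommand{\cb}{\mathbf c}
\newcommand{\hb}{\mathbf h}
\newcommand{\tb}{\mathbf t}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\xb}{\mathbf x}
\newcommand{\zb}{\mathbf z}
\newcommand{\zerob}{\mathbf 0}
\newcommand{\thetab}{{\boldsymbol\theta}}
\newcommand{\vtb}{{\boldsymbol\vartheta}}
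\newcommand{\taub}{{\boldsymbol\tau}}
\newcommand{\rhob}{{\boldsymbol\rho}}
\newcommand{\Deltab}{{\boldsymbol\Delta}}
\newcommand{\Gamb}{{\boldsymbol\Gamma}}
\newcommand{\Sigb}{{\boldsymbol\Sigma}}
\newcommand{\Pib}{{\boldsymbol\Pi}}
\newcommand{\tod}{\stackrel{\mathcal D}{\rightarrow}}

\begin{document}

\title{A short proof of uniform local asymptotic normality for
Fisher-von Mises-Langevin distributions, with the local powers of
concentration tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ley and Verdebout (2014) showed that the Fisher-von Mises-Langevin (FvML) model
is uniformly locally asymptotically normal (ULAN) in concentration and location,
and deduced the local powers and the optimality of the score tests for the
concentration. Their argument uses charts, differentiability in quadratic mean
and several general lemmas. We derive the same theorem from one elementary
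expansion of a moment generating function. At imaginary arguments, this expansion
is the asymptotic normality of the central sequence. At real arguments, it is the
quadratic expansion of the log-likelihood ratio, because a likelihood ratio has
mean one. The proof takes no derivative with respect to the parameter and never
evaluates the normalizing constant. It allows the base point to converge at any
rate, and it covers zero concentration. The local powers of the one-sample,
multi-sample and Rayleigh tests follow from the same expansion, and the
optimality statements from the Neyman-Pearson inequality.
\end{abstract}

\section{Introduction}\label{intro}

Directional statistics deals with observations on the unit sphere
$\Sph:=\{\xb\in\R^k:\|\xb\|=1\}$, $k\geq2$; Watson (1983) and Mardia and Jupp
(2000) give general accounts. Since Fisher (1953), its reference model has been
the \emph{Fisher-von Mises-Langevin} (FvML) family. With respect to surface area,
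the FvML densities are
\begin{equation}\label{density}
f_{\kappa,\thetab}(\xb)=c_{k,\kappa}\exp(\kappa\,\xb'\thetab),\qquad \xb\in\Sph,
\end{equation}
with concentration $\kappa\geq0$, location $\thetab\in\Sph$ and a normalizing
constant $c_{k,\kappa}$ whose value we shall not need. The case $\kappa=0$ is the
uniform distribution.

Score tests for the concentration, in one and in several samples, are studied in
Watamori and Jupp (2005). Their local powers and optimality were obtained by Ley
and Verdebout (2014), hereafter LV, whose central result is the \emph{Uniform
Local Asymptotic Normality} (ULAN) of the family (\ref{density}) in
$(\kappa,\thetab)$. The proof in LV passes to spherical coordinates and checks
differentiability in quadratic mean, taking the location part from Ley \emph{et
al.}~(2013). It then applies the lemma of Swensen (1985), in the seven-condition
version of Garel and Hallin (1995), and returns to the sphere by a lemma of
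Hallin \emph{et al.}~(2010). Related expansions were later found in other
regimes: by Cutting \emph{et al.}~(2017) at $\kappa=0$, where their Theorem~4.1
uses the parameter $\kappa\thetab$, and by Paindaveine and Verdebout (2020) in
growing dimension.

The shortest earlier route we know of, and the closest to ours, is the textbook
argument for exponential families (see, e.g., Bartlett 2013). It applies because
(\ref{density}) is an exponential family with natural parameter $\kappa\thetab$.
To reach the theorem of LV in that way, one must (a) show that the logarithm of
the normalizing constant is smooth in $\kappa\thetab$ and identify its gradient
and Hessian with moments, (b) expand it by Taylor's formula, (c) invoke a central
limit theorem for triangular arrays, since the base point moves with $n$, and (d)
go back to $(\kappa,\thetab)$.

Our aim is to show that less is needed. Steps (a), (b) and (c) are replaced by
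the single formula (\ref{key}) below, and step (d) amounts to multiplying out a
product of two binomials. Apart from Slutsky's lemma, the only limit theorem used
is L\'evy's: random vectors converge in distribution to $\Zb$ if their
characteristic functions converge pointwise to that of $\Zb$. The ingredients are
all classical. Formula (\ref{key}) is the usual computation behind the central
limit theorem, carried out at complex arguments. Writing a likelihood ratio as a
normalized exponential tilt is a standard device, and the link between
normalization and Gaussian limits is familiar from Le Cam and Yang (1990). What
we contribute is their combination into a proof in which one computation gives
both halves of ULAN. The statements themselves are, up to small extensions, those
of LV, and they keep the numbers they have in the arXiv version of that paper.

Section~\ref{ULANsec} contains the ULAN property and its complete proof. The
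remaining sections show that its statistical consequences need no heavier tools:
Section~\ref{onesamp} treats the one-sample and Rayleigh tests, and
Section~\ref{multisamp} the multi-sample test. The proofs concerning the
estimation of $\thetab$ and optimality are given in the appendix.

\section{The ULAN property in concentration and location}\label{ULANsec}

For $\vtb=(\kappa,\thetab')'\in\Theta:=[0,\infty)\times\Sph$, write
$\Prb\n_\vtb$ for the law of a sample $\Xb_1,\ldots,\Xb_n$ from (\ref{density}),
and $\bar\Xb$ for the sample mean. Call $\taub=(c,\tb')'\in\R\times\R^k$
\emph{admissible} at $\vtb$ (for sample size $n$) if
$\vtb+n^{-1/2}\taub\in\Theta$. Expanding $\|\thetab+n^{-1/2}\tb\|^2=1$ then gives
\begin{equation}\label{loccond}
\thetab'\tb=-\tfrac12 n^{-1/2}\|\tb\|^2.
\end{equation}

We first derive the well-known moments of the model (Watson 1983). In polar
coordinates about $\thetab$, the variable $U:=\Xb_1'\thetab$ is seen to have a
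density proportional to $e^{\kappa u}(1-u^2)^{(k-3)/2}$ on $(-1,1)$. Put
$$
A_k(\kappa):=\E[U],\qquad D_k(\kappa):={\rm Var}[U]>0,\qquad
\mathcal J_k(\kappa):=\E[1-U^2];
$$
these are continuous functions of $\kappa\geq0$. In an orthonormal basis starting
with $\thetab$, the law of $\Xb_1$ is invariant under sign changes and
permutations of the last $k-1$ coordinates. These coordinates are therefore
centered, uncorrelated with each other and with $U$, and of equal variance. Their
squares sum to $1-U^2$, so
\begin{equation}\label{moments}
\E[\Xb_1]=A_k(\kappa)\thetab,\qquad
\Sigb_\vtb:={\rm Var}[\Xb_1]=D_k(\kappa)\,\thetab\thetab'
+\frac{\mathcal J_k(\kappa)}{k-1}(\Ib_k-\thetab\thetab').
\end{equation}
The function $u\mapsto e^{\kappa u}(1-u^2)^{(k-1)/2}$ vanishes at $\pm1$, so its
derivative has integral zero. This reads
$\kappa\mathcal J_k(\kappa)=(k-1)A_k(\kappa)$. For $\kappa>0$ we thus have
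$A_k(\kappa)>0$ and
\begin{equation}\label{Dk}
D_k(\kappa)=1-\mathcal J_k(\kappa)-A_k(\kappa)^2
=1-\frac{k-1}{\kappa}A_k(\kappa)-A_k(\kappa)^2 .
\end{equation}

\begin{Prop}\label{ULAN}
Define the central sequence and the Fisher information by
$$
\Deltab\n_\vtb:=n^{-1/2}\sum_{i=1}^n
\begin{pmatrix}\Xb_i'\thetab-A_k(\kappa)\\[1mm]
\kappa\,(\Xb_i-(\Xb_i'\thetab)\thetab)\end{pmatrix},
\qquad
\Gamb_\vtb:=\begin{pmatrix}D_k(\kappa)&\zerob'\\ \zerob&
\dfrac{\kappa^2\mathcal J_k(\kappa)}{k-1}(\Ib_k-\thetab\thetab')\end{pmatrix}.
$$
Let $\vtb_n=(\kappa_n,\thetab_n')'\to\vtb$ in $\Theta$, and let
$\taub_n=(c_n,\tb_n')'$ be bounded and admissible at $\vtb_n$. Then, under
$\Prb\n_{\vtb_n}$ as $n\to\infty$,
$$
\log\frac{{\rm d}\Prb\n_{\vtb_n+n^{-1/2}\taub_n}}{{\rm d}\Prb\n_{\vtb_n}}
=\taub_n'\Deltab\n_{\vtb_n}-\frac12\taub_n'\Gamb_\vtb\taub_n+o_{\rm P}(1)
\qquad\mbox{and}\qquad
\Deltab\n_{\vtb_n}\tod\mathcal N_{k+1}(\zerob,\Gamb_\vtb).
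$$
\end{Prop}

Proposition 2.1 of LV is the case where the concentrations are positive and
$\vtb_n-\vtb=O(n^{-1/2})$. There, $D_k(\kappa)$ is written in the form
(\ref{Dk}), and $\Xb_i-(\Xb_i'\thetab)\thetab$ as its length
$(1-(\Xb_i'\thetab)^2)^{1/2}$ times its direction $\mathbf S_\thetab(\Xb_i)$. At
$\kappa=0$ the location block of $\Gamb_\vtb$ vanishes, since $\thetab$ is not
identified.

\bigskip
\noindent{\bf Proof.} We work under $\Prb\n_{\vtb_n}$ and put
$\Zb_n:=n^{1/2}(\bar\Xb-A_k(\kappa_n)\thetab_n)$. The vector
$\Yb:=\Xb_1-A_k(\kappa_n)\thetab_n$ is centered, has covariance matrix
$\Sigb_{\vtb_n}\to\Sigb_\vtb$, and satisfies $\|\Yb\|\leq2$. Since
$e^w=1+w+w^2/2+O(|w|^3)$ for bounded complex $w$, independence gives
\begin{equation}\label{key}
\begin{split}
M_n(\zb):=\E\big[e^{\zb'\Zb_n}\big]=\Big(\E\big[e^{\zb'\Yb/\sqrt n}\big]\Big)^n
&=\Big(1+\frac{\zb'\Sigb_{\vtb_n}\zb}{2n}+O(n^{-3/2})\Big)^n\\
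&=\exp\big(\tfrac12\zb'\Sigb_\vtb\zb+o(1)\big),
\end{split}
\end{equation}
uniformly for $\zb$ in bounded subsets of $\mathbb C^k$ (the prime does not
conjugate).

\emph{Imaginary arguments.} By (\ref{key}) and L\'evy's theorem,
$\Zb_n\tod\mathcal N_k(\zerob,\Sigb_\vtb)$.

\emph{Real arguments.} By (\ref{density}), the likelihood ratio $L_n$ in the
statement is a non-random multiple of $e^{\hb_n'\Zb_n}$, where
$$
\hb_n:=n^{1/2}\big\{(\kappa_n+n^{-1/2}c_n)(\thetab_n+n^{-1/2}\tb_n)-\kappa_n\thetab_n\big\}
=c_n\thetab_n+\kappa_n\tb_n+n^{-1/2}c_n\tb_n
$$
is bounded. The condition $\E[L_n]=1$ determines the multiple, so that
\begin{equation}\label{tilt}
L_n=\frac{e^{\hb_n'\Zb_n}}{M_n(\hb_n)}
=\exp\big(\hb_n'\Zb_n-\tfrac12\hb_n'\Sigb_\vtb\hb_n+o(1)\big).
\end{equation}

To conclude, consider the $k\times(k+1)$ matrix
$\Bb_\vtb:=\big(\thetab,\ \kappa(\Ib_k-\thetab\thetab')\big)$. The definition of
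the central sequence, (\ref{moments}) and (\ref{loccond}) give, respectively,
$$
\Deltab\n_{\vtb_n}=\Bb_{\vtb_n}'\Zb_n,\qquad
\Gamb_\vtb=\Bb_\vtb'\Sigb_\vtb\Bb_\vtb,\qquad
\hb_n=\Bb_{\vtb_n}\taub_n+O(n^{-1/2}).
$$
As $\Bb_{\vtb_n}\to\Bb_\vtb$, the first two relations yield the limit law of
$\Deltab\n_{\vtb_n}$. As $\Zb_n=O_{\rm P}(1)$, substituting the third in
(\ref{tilt}) yields the expansion of $\log L_n$. \cqfd

\bigskip
The same two formulas provide what is usually taken from Le Cam's first and third
lemmas.

\begin{Prop}\label{shift}
Keep the assumptions of Proposition~\ref{ULAN} and the notation of its proof, and
let $\tilde\Prb_n:=\Prb\n_{\vtb_n+n^{-1/2}\taub_n}$. Then
\begin{itemize}
\item[(i)] $\E[L_n^2]=O(1)$, and any sequence that is $o_{\rm P}(1)$ under
$\Prb\n_{\vtb_n}$ is $o_{\rm P}(1)$ under $\tilde\Prb_n$;
\item[(ii)] $\Zb_n-\Sigb_\vtb\hb_n\tod\mathcal N_k(\zerob,\Sigb_\vtb)$ under
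$\tilde\Prb_n$. In particular, if $c_n\to c$, then
$\thetab_n'\Zb_n\tod\mathcal N(D_k(\kappa)c,D_k(\kappa))$ under $\tilde\Prb_n$.
\end{itemize}
\end{Prop}

\noindent{\bf Proof.} By (\ref{key}) and (\ref{tilt}),
$\E[L_n^2]=M_n(2\hb_n)/M_n(\hb_n)^2=O(1)$. For any event $F$, the Cauchy-Schwarz
inequality gives $\tilde\Prb_n(F)^2\leq\E[L_n^2]\,\Prb\n_{\vtb_n}(F)$, which
proves (i). Under $\tilde\Prb_n$, the characteristic function of $\Zb_n$ at
$\ub\in\R^k$ is
$$
\frac{M_n(\hb_n+\im\ub)}{M_n(\hb_n)}
=\exp\big(\im\ub'\Sigb_\vtb\hb_n-\tfrac12\ub'\Sigb_\vtb\ub+o(1)\big).
$$
This proves (ii), since $\thetab_n'\Sigb_\vtb\hb_n=D_k(\kappa)c_n+o(1)$ by
(\ref{loccond}) and (\ref{moments}). \cqfd

\section{One-sample tests on the concentration}\label{onesamp}

We apply these results first to the null hypothesis $\kappa=\kappa_0>0$
(Section~\ref{ones}) and then to uniformity (Section~\ref{Ray}). Fix
$\alpha\in(0,1)$. Let $\chi^2_d(\lambda)$ be the chi-square law with $d$ degrees
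of freedom and non-centrality $\lambda$, and $\chi^2_{d;1-\alpha}$ the upper
$\alpha$-quantile of $\chi^2_d:=\chi^2_d(0)$. All local powers will be values of
the function
$$
\beta_d(\delta):=\Prb\big[\chi^2_d(\delta^2)>\chi^2_{d;1-\alpha}\big],\qquad\delta\geq0,
$$
which is continuous and increasing.

\subsection{The score test}\label{ones}

Consider the problem of testing $\kappa=\kappa_0$ against $\kappa\neq\kappa_0$
with $\thetab$ unknown, and put $D:=D_k(\kappa_0)$. LV define maximin tests for a
fixed experiment and refer to Le Cam (1986) for the local asymptotic version,
which we spell out. Let $\mathcal C_\alpha$ be the class of sequences of tests
$(\phi_n)$ such that $\limsup_n\E_{\vtb_n}[\phi_n]\leq\alpha$ whenever $\vtb_n$
and $\vtb$ are null values with $\vtb_n-\vtb=O(n^{-1/2})$. Given a null value
$\vtb$ and $R>0$, let $H_{n,R}$ be the set of admissible $\taub$ with
$\|\taub\|\leq R$ that carry $\vtb$ into the alternative. Write $\E_{n,\taub}$
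for the expectation under the perturbed parameter, and measure the distance to
the null by $\delta(\taub):=D^{1/2}|c|$. A sequence
$(\phi_n^*)\in\mathcal C_\alpha$ is \emph{locally and asymptotically maximin} if
\begin{equation}\label{maximin}
\liminf_{n}\ \inf_{\taub\in H_{n,R},\,\delta(\taub)\geq\delta}\E_{n,\taub}[\phi_n^*]
\ \geq\
\limsup_{n}\ \inf_{\taub\in H_{n,R},\,\delta(\taub)\geq\delta}\E_{n,\taub}[\phi_n]
\end{equation}
for all $(\phi_n)\in\mathcal C_\alpha$, all null values $\vtb$, all $R>0$ and all
$\delta\in(0,D^{1/2}R]$.

The test uses the first coordinate $\thetab'\Zb_n$ of the central sequence, in
which $\thetab$ has to be estimated. This has no asymptotic cost.

\begin{Prop}\label{plug}
Let $\kappa>0$, and let $\hat\thetab\in\Sph$ satisfy
$\hat\thetab-\thetab=o_{\rm P}(n^{-1/4})$ under $\Prb\n_\vtb$. Then
$n^{1/2}\bar\Xb'(\hat\thetab-\thetab)=o_{\rm P}(1)$ under $\Prb\n_\vtb$. This
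applies to every root-$n$ consistent estimator, and in particular to
$\bar\Xb/\|\bar\Xb\|$.
\end{Prop}

The proof is in the appendix. Take $\hat\thetab$ with this rate at every null
value, and set\footnote{The centering $A_k^{-1}(\kappa_0)$ printed in the arXiv
version of LV should read $A_k(\kappa_0)$.}
$$
Q\n_{\kappa_0}:=V_n^2,\qquad
V_n:=D^{-1/2}n^{1/2}\big(\bar\Xb'\hat\thetab-A_k(\kappa_0)\big).
$$

\begin{Prop}\label{one}
Let $\vtb=(\kappa_0,\thetab')'$, with $\thetab\in\Sph$ arbitrary. Then
\begin{itemize}
\item[(i)] $Q\n_{\kappa_0}\tod\chi^2_1$ under $\Prb\n_\vtb$;
\item[(ii)] $Q\n_{\kappa_0}\tod\chi^2_1(Dc^2)$ under
$\Prb\n_{\vtb+n^{-1/2}\taub_n}$, for any bounded admissible $\taub_n$ with
$c_n\to c$;
\item[(iii)] the test with rejection region
$\{Q\n_{\kappa_0}>\chi^2_{1;1-\alpha}\}$ belongs to $\mathcal C_\alpha$ and is
locally and asymptotically maximin.
\end{itemize}
\end{Prop}

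\noindent{\bf Proof.} Take $\vtb_n=\vtb$ in Section~\ref{ULANsec}. By
Proposition~\ref{plug}, $V_n=D^{-1/2}\thetab'\Zb_n+o_{\rm P}(1)$ under
$\Prb\n_\vtb$. By Proposition~\ref{shift}, this remains true under the perturbed
law, and there $V_n\tod\mathcal N(D^{1/2}c,1)$. This gives (ii), of which (i) is
the case $\taub_n=\zerob$. Point (iii) is proved in the appendix. \cqfd

\bigskip
The local power of the test is therefore $\beta_1(D^{1/2}|c|)$.

\subsection{The Rayleigh test of uniformity}\label{Ray}

The test of Rayleigh (1919) has rejection region
$\{Q\n_{\rm unif}>\chi^2_{k;1-\alpha}\}$, where $Q\n_{\rm unif}:=kn\|\bar\Xb\|^2$.
Since Section~\ref{ULANsec} allows $\kappa=0$, no separate argument is required.
At $\vtb_n=\vtb=(0,\thetab')'$, symmetry gives $A_k(0)=0$ and
$\Sigb_\vtb=\Ib_k/k$. With $\tb_n=\zerob$ we have $\hb_n=c_n\thetab$. If
$c_n\to c$, Proposition~\ref{shift}(ii) thus says that
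$n^{1/2}\bar\Xb\tod\mathcal N_k(c\thetab/k,\Ib_k/k)$ under the perturbed law. We
have proved the following.

\begin{Prop}\label{ray}
For any $\thetab\in\Sph$ and any non-negative sequence $c_n\to c$,
\begin{itemize}
\item[(i)] $Q\n_{\rm unif}\tod\chi^2_k$ under uniformity;
\item[(ii)] $Q\n_{\rm unif}\tod\chi^2_k(c^2/k)$ under
$\Prb\n_{(n^{-1/2}c_n,\thetab)}$, so that the local power is
$\beta_k(c/\sqrt k)$.
\end{itemize}
\end{Prop}

\section{Multi-sample tests of equal concentrations}\label{multisamp}

We now observe $m\geq2$ independent FvML samples. Sample $i$ has size $n_i$, mean
$\bar\Xb_i$ and parameter $\vtb_i=(\kappa_i,\thetab_i')'$, and $n:=\sum_in_i$. As
in LV, the sizes are taken to be comparable.

\medskip
\noindent{\sc Assumption A}. For each $i$, $n_i/n\to r_i>0$ as $n\to\infty$.

\medskip
In this section $\vtb\in\Theta^m$ stacks the $\vtb_i$, $\taub$ stacks
perturbations $\taub_i=(c_i,\tb_i')'$, and $\cb:=(c_1,\ldots,c_m)'$. The
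perturbed parameter $\vtb\oplus\taub$ has components $\vtb_i+n_i^{-1/2}\taub_i$,
and $\taub$ is admissible if $\vtb\oplus\taub\in\Theta^m$. Up to the order of the
coordinates, this is the local parameterization of LV.

\begin{Prop}\label{ULANbis}
Let Assumption A hold. Let $\Deltab\n_\vtb$ stack the central sequences of the
$m$ samples, and let
$\Gamb_\vtb:={\rm diag}(\Gamb_{\vtb_1},\ldots,\Gamb_{\vtb_m})$. If
$\vtb\n\to\vtb$ in $\Theta^m$ and $\taub\n$ is bounded and admissible at
$\vtb\n$, then, under\footnote{The arXiv version of LV writes $\Prb\n_\vtb$ at
this point. The law must be the one at the moving base point, as in the
one-sample case; otherwise the limit may be shifted, by
Proposition~\ref{shift}(ii).} $\Prb\n_{\vtb\n}$,
$$
\log\frac{{\rm d}\Prb\n_{\vtb\n\oplus\taub\n}}{{\rm d}\Prb\n_{\vtb\n}}
=(\taub\n)'\Deltab\n_{\vtb\n}-\frac12(\taub\n)'\Gamb_\vtb\taub\n+o_{\rm P}(1)
$$
and $\Deltab\n_{\vtb\n}\tod\mathcal N_{m(k+1)}(\zerob,\Gamb_\vtb)$.
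\end{Prop}

\noindent{\bf Proof.} Apply Proposition~\ref{ULAN} to each sample. The
log-likelihood ratios add up, and the $m$ central sequences are independent.
\cqfd

\bigskip
The null hypothesis is now $\kappa_1=\cdots=\kappa_m>0$. At a null value, write
$\kappa$ for the common concentration and $D:=D_k(\kappa)$. Consider the unit
vector $\rhob_n:=(\sqrt{n_1/n},\ldots,\sqrt{n_m/n})'$ and the orthogonal
projections $\Pib_n:=\Ib_m-\rhob_n\rhob_n'$ and $\Pib:=\lim_n\Pib_n$, of rank
$m-1$. A perturbation keeps the concentrations equal exactly when
$\Pib_n\cb=\zerob$. We define $\mathcal C_\alpha$, $H_{n,R}$ and $\E_{n,\taub}$
as in Section~\ref{ones}, and set $\delta(\taub):=D^{1/2}\|\Pib\cb\|$.

Let $\Phi$ be the standard normal distribution function and
$z_\alpha:=\Phi^{-1}(1-\alpha)$. We show in the appendix that the largest
limiting power available in $\mathcal C_\alpha$ against a given local alternative
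at distance $\delta$ is $\Phi(\delta-z_\alpha)$. The maximal \emph{regret} of a
test $\phi_n$ is accordingly
$$
{\rm reg}_{n,R}(\phi_n):=\sup_{\taub\in H_{n,R}}
\big\{\Phi(\delta(\taub)-z_\alpha)-\E_{n,\taub}[\phi_n]\big\}.
$$
A sequence $(\phi_n^*)\in\mathcal C_\alpha$ is \emph{locally and asymptotically
most stringent} if
\begin{equation}\label{stringent}
\limsup_n\,{\rm reg}_{n,R}(\phi_n^*)\leq\liminf_n\,{\rm reg}_{n,R}(\phi_n)
\end{equation}
for all $(\phi_n)\in\mathcal C_\alpha$, all null values $\vtb$ and all $R>0$.

Let $\hat\thetab_i\in\Sph$ satisfy $\hat\thetab_i-\thetab_i=o_{\rm P}(n^{-1/4})$,
and let $\hat D>0$ be consistent for $D$, at every null value. The choice of LV
is $\hat D=D_k(\hat\kappa)$ with
$\hat\kappa=\sum_i(n_i/n)A_k^{-1}(\|\bar\Xb_i\|)$. It is consistent because
$\|\bar\Xb_i\|\to A_k(\kappa)$ in probability and $A_k$ has a continuous inverse:
differentiating the ratio of integrals that defines $A_k$ gives $A_k'=D_k>0$. The
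score statistic is
$$
Q\n_{\rm Hom}:=\hat D^{-1}\bigg\{\sum_{i=1}^mn_i(\bar\Xb_i'\hat\thetab_i)^2
-\frac1n\Big(\sum_{i=1}^mn_i\bar\Xb_i'\hat\thetab_i\Big)^2\bigg\}.
$$

\begin{Prop}\label{multi}
Let Assumption A hold and let $\vtb$ be any null value. Then
\begin{itemize}
\item[(i)] $Q\n_{\rm Hom}\tod\chi^2_{m-1}$ under $\Prb\n_\vtb$;
\item[(ii)] under $\Prb\n_{\vtb\oplus\taub\n}$, for any bounded admissible
$\taub\n$ with $\cb\n\to\cb$,
$$
Q\n_{\rm Hom}\tod\chi^2_{m-1}\big(D\|\Pib\cb\|^2\big),\qquad\mbox{where}\quad
\|\Pib\cb\|^2=\sum_{i=1}^mc_i^2-\Big(\sum_{i=1}^m\sqrt{r_i}\,c_i\Big)^2;
$$
\item[(iii)] the test with rejection region
$\{Q\n_{\rm Hom}>\chi^2_{m-1;1-\alpha}\}$ belongs to $\mathcal C_\alpha$ and is
locally and asymptotically most stringent.
\end{itemize}
\end{Prop}

\noindent{\bf Proof.} Let $\vb_n$ and $\Nb_n$ be the $m$-vectors with entries
$n_i^{1/2}\bar\Xb_i'\hat\thetab_i$ and
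$D^{-1/2}n_i^{1/2}(\bar\Xb_i'\thetab_i-A_k(\kappa))$, respectively. Then
$Q\n_{\rm Hom}=\|\Vb_n\|^2$ with $\Vb_n:=\hat D^{-1/2}\Pib_n\vb_n$. Under
$\Prb\n_\vtb$, Proposition~\ref{plug} gives
$\vb_n=D^{1/2}\Nb_n+n^{1/2}A_k(\kappa)\rhob_n+o_{\rm P}(1)$, hence
$\Vb_n=\Pib\Nb_n+o_{\rm P}(1)$. This remains true under the perturbed law by the
argument of Proposition~\ref{shift}(i), because the second moments of the $m$
independent likelihood ratios multiply. Under that law,
$\Nb_n\tod\mathcal N_m(D^{1/2}\cb,\Ib_m)$ by Proposition~\ref{shift}(ii) and
independence, so
\begin{equation}\label{V}
\Vb_n\tod\mathcal N_m(D^{1/2}\Pib\cb,\Pib).
\end{equation}
Points (i) and (ii) follow. Point (iii) is proved in the appendix. \cqfd

\bigskip
The local power of the homogeneity test is thus
$\beta_{m-1}(D^{1/2}\|\Pib\cb\|)$.

\appendix
\section{Appendix: Proofs}

\noindent{\bf Proof of Proposition \ref{plug}.} Here
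$\Zb_n=n^{1/2}(\bar\Xb-A_k(\kappa)\thetab)=O_{\rm P}(1)$. For unit vectors,
$\thetab'(\hat\thetab-\thetab)=-\|\hat\thetab-\thetab\|^2/2$, so
$$
n^{1/2}\bar\Xb'(\hat\thetab-\thetab)=\Zb_n'(\hat\thetab-\thetab)
-\tfrac12A_k(\kappa)\,n^{1/2}\|\hat\thetab-\thetab\|^2=o_{\rm P}(1).
$$
For $\hat\thetab=\bar\Xb/\|\bar\Xb\|$, the triangle inequality gives
$A_k(\kappa)\|\hat\thetab-\thetab\|\leq2n^{-1/2}\|\Zb_n\|$, which is root-$n$
consistency. \cqfd

\bigskip
\noindent{\bf Proof of Propositions \ref{one}(iii) and \ref{multi}(iii).} We use
the classical method of averaging the power over a sphere of alternatives (Wald
1943; Lehmann and Romano 2005, Chapter~8). Both problems are treated in the
notation of Section~\ref{multisamp}. The one-sample problem corresponds to $m=1$,
$\Pib_n=\Pib=1$ and $\Vb_n=V_n$, for which (\ref{V}) was shown in
Section~\ref{ones}. Let $d$ be the rank of $\Pib$, put $q:=\chi^2_{d;1-\alpha}$,
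and let $\phi_n^*$ be the indicator of $\{\|\Vb_n\|^2>q\}$. Fix a null value
$\vtb$, a radius $R>0$ and $(\phi_n)\in\mathcal C_\alpha$.

\medskip
\emph{Step 1: the level and power of $\phi_n^*$.} If $\taub\n$ is bounded, every
subsequence has a further subsequence along which $\cb\n$ converges, and
(\ref{V}) holds along it. If the perturbed values are null, then
$\Pib_n\cb\n=\zerob$, so every limit point satisfies $\Pib\cb=\zerob$. Hence
$(\phi_n^*)\in\mathcal C_\alpha$. For the same reason, $\mathcal C_\alpha$
contains the test with rejection region $\{\ub'\Vb_n>z_\alpha\}$, for each unit
vector $\ub$ in the range of $\Pib$. Applied to arbitrary $\taub\n\in H_{n,R}$,
the subsequence argument gives
\begin{equation}\label{unif}
\sup_{\taub\in H_{n,R}}\big|\E_{n,\taub}[\phi_n^*]-\beta_d(\delta(\taub))\big|\to0.
\end{equation}

\medskip
\emph{Step 2: the Neyman-Pearson inequality.} Let $\Prb_n$ be null laws with
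parameters $\vtb+O(n^{-1/2})$, and let $\ell_n$ be probability densities with
respect to $\Prb_n$. Suppose that $\ell_n\tod\ell$ under $\Prb_n$, with
$\E[\ell]=1$. For $\lambda>0$ we have
$\phi_n\ell_n\leq\lambda\phi_n+\ell_n-\min(\ell_n,\lambda)$. As
$\min(\cdot,\lambda)$ is bounded and continuous on $[0,\infty)$,
\begin{equation}\label{NP}
\limsup_n\E_{\Prb_n}[\phi_n\ell_n]\leq\lambda\alpha+1-\E[\min(\ell,\lambda)].
\end{equation}
If $\Prb[\ell>\lambda]=\alpha$, the right-hand side equals
$\E[\ell\,1_{\{\ell>\lambda\}}]$.

\medskip
\emph{Step 3: the power envelope.} Let $\taub\n$ be bounded and admissible with
$\cb\n\to\cb$, and put $\delta:=D^{1/2}\|\Pib\cb\|$. For large $n$, replacing
$\cb\n$ by $\cb\n-\Pib_n\cb\n$ in $\vtb\oplus\taub\n$ yields a null law $\Prb_n$.
The alternative is recovered from it by perturbing the concentrations alone, by
$\Pib_n\cb\n$. Apply Proposition~\ref{ULAN} to each sample at this moving base
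point. It shows that the likelihood ratio converges in distribution to
$\ell=e^{\delta\xi-\delta^2/2}$, with $\xi$ standard normal.

If $\delta>0$, then (\ref{NP}) with $\lambda=e^{\delta z_\alpha-\delta^2/2}$
gives $\limsup_n\E_{n,\taub\n}[\phi_n]\leq\Phi(\delta-z_\alpha)$. By (\ref{V}),
the one-sided test of Step~1 with $\ub=\Pib\cb/\|\Pib\cb\|$ attains this bound.
If $\delta=0$, then (\ref{NP}) with $\lambda=1$ gives the bound $\alpha$, which
the constant test attains. The envelope is therefore $\Phi(\delta-z_\alpha)$, as
stated in Section~\ref{multisamp}.

\medskip
\emph{Step 4: averaging over a sphere.} Let $0<\delta\leq D^{1/2}R$, and let
$\pi$ be the uniform distribution on
$S:=\{\ab\in\R^m:\Pib\ab=\ab,\ \|\ab\|=\delta\}$, a pair of points if $d=1$. For
$\ab\in S$, let $\taub(\ab)$ have $\cb=D^{-1/2}\ab$ and all $\tb_i=\zerob$. Then
$\delta(\taub(\ab))=\delta$, and for large $n$ all the $\taub(\ab)$ lie in
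$H_{n,R}$, since $\kappa>0$ and $\Pib_n\to\Pib$. By (\ref{tilt}), applied to each
sample, their likelihood ratios with respect to $\Prb_n:=\Prb\n_\vtb$ are
$\exp(\ab'\Nb_n-\delta^2/2+o(1))$. By (\ref{key}), the $o(1)$ is non-random and
uniform in $\ab$. The $\pi$-average of these ratios is therefore, by the
orthogonal invariance of $\pi$,
$$
\ell_n=(1+o(1))\,G(\|\Pib\Nb_n\|),\qquad
G(s):=e^{-\delta^2/2}\int_S\cosh(s\,\ab'\ub)\,{\rm d}\pi(\ab),
$$
where $\ub$ is any unit vector in the range of $\Pib$. Thus
$\ell_n\tod\ell:=G(\|\Pib\Nb\|)$ with $\Nb\sim\mathcal N_m(\zerob,\Ib_m)$, and
$\ell$ is the likelihood ratio of the mixture
$\int\mathcal N_m(\ab,\Ib_m)\,{\rm d}\pi(\ab)$ with respect to
$\mathcal N_m(\zerob,\Ib_m)$.

The function $G$ is strictly increasing on $[0,\infty)$. For
$\lambda=G(\sqrt q)$, the event $\{\ell>\lambda\}$ is hence
$\{\|\Pib\Nb\|^2>q\}$. It has probability $\alpha$ under
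$\mathcal N_m(\zerob,\Ib_m)$ and probability $\beta_d(\delta)$ under each
$\mathcal N_m(\ab,\Ib_m)$, $\ab\in S$. An infimum is at most an average, so
(\ref{NP}) gives
\begin{equation}\label{sphere}
\limsup_n\ \inf_{\ab\in S}\E_{n,\taub(\ab)}[\phi_n]\leq\beta_d(\delta).
\end{equation}
This bound uses the level of $\phi_n$ only at $\vtb$ itself, and only
alternatives that leave the locations unchanged.

\medskip
\emph{Step 5: conclusion.} By (\ref{unif}) and the monotonicity of $\beta_d$, the
left-hand side of (\ref{maximin}) is at least $\beta_d(\delta)$. By
(\ref{sphere}), the right-hand side is at most $\beta_d(\delta)$. This proves
(\ref{maximin}). Next, put $g(\delta):=\Phi(\delta-z_\alpha)-\beta_d(\delta)$.
Using in turn (\ref{unif}), the continuity of $g$ and (\ref{sphere}), we get
$$
\limsup_n\,{\rm reg}_{n,R}(\phi_n^*)\leq\sup_{0\leq\delta\leq D^{1/2}R}g(\delta)
=\sup_{0<\delta\leq D^{1/2}R}g(\delta)\leq\liminf_n\,{\rm reg}_{n,R}(\phi_n),
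$$
which is (\ref{stringent}). Each of the two score tests thus has both optimality
properties. \cqfd

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\small
\item Bartlett, P. (2013). \emph{Theoretical Statistics}, Lecture 22. Notes for
Stat 210B, University of California, Berkeley.
\item Cutting, C., Paindaveine, D. and Verdebout, T. (2017). Testing uniformity
on high-dimensional spheres against monotone rotationally symmetric alternatives.
\emph{Ann. Statist.} 45, 1024--1058. arXiv:1502.02120.
\item Fisher, R. A. (1953). Dispersion on a sphere. \emph{Proc. Roy. Soc. London
A} 217, 295--305.
\item Garel, B. and Hallin, M. (1995). Local asymptotic normality of multivariate
ARMA processes with a linear trend. \emph{Ann. Inst. Statist. Math.} 47,
551--579.
\item Hallin, M., Paindaveine, D. and Verdebout, T. (2010). Optimal rank-based
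testing for principal components. \emph{Ann. Statist.} 38, 3245--3299.
\item Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision
Theory}. Springer.
\item Le Cam, L. and Yang, G. L. (1990). \emph{Asymptotics in Statistics: Some
Basic Concepts}. Springer.
\item Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical
Hypotheses}, 3rd ed. Springer.
\item Ley, C., Swan, Y., Thiam, B. and Verdebout, T. (2013). Optimal R-estimation
of a spherical location. \emph{Statist. Sinica} 23, 305--332. arXiv:1109.4962.
\item Ley, C. and Verdebout, T. (2014). Local powers of optimal one-sample and
multi-sample tests for the concentration of Fisher-von Mises-Langevin
distributions. \emph{Int. Statist. Rev.} 82, 440--456. arXiv:1303.3738.
\item Mardia, K. V. and Jupp, P. E. (2000). \emph{Directional Statistics}. Wiley.
\item Paindaveine, D. and Verdebout, T. (2020). Detecting the direction of a
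signal on high-dimensional spheres: non-null and Le Cam optimality results.
\emph{Probab. Theory Related Fields} 176, 1165--1216. arXiv:1711.02504.
\item Rayleigh, Lord (1919). On the problem of random vibrations, and of random
flights in one, two, or three dimensions. \emph{Phil. Mag.} 37, 321--347.
\item Swensen, A. R. (1985). The asymptotic distribution of the likelihood ratio
for autoregressive time series with a regression trend. \emph{J. Multivariate
Anal.} 16, 54--70.
\item Wald, A. (1943). Tests of statistical hypotheses concerning several
parameters when the number of observations is large. \emph{Trans. Amer. Math.
Soc.} 54, 426--482.
\item Watamori, Y. and Jupp, P. E. (2005). Improved likelihood ratio and score
tests on concentration parameters of von Mises-Fisher distributions.
\emph{Statist. Probab. Lett.} 72, 93--102.
\item Watson, G. S. (1983). \emph{Statistics on Spheres}. Wiley.
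\end{list}

\end{document}
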